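# Limits on Reducing the Finite Sampling Error of Bootstrap Percentiles in Monotone Stochastic Simulation

Claude

*Autonomous unpublished manuscript*

A simulation whose input model is fitted to $m$ observations inherits their sampling error, and a bootstrap percentile of the mean response measures the effect. Yi and Xie [2017] enclose this percentile between two order statistics of $B$ bootstrapped responses. Even without simulation noise, their interval contains bootstrap probability of order $B^{-1/2}$ when ties are negligible. We study how far this finite sampling error can be reduced when the response is stochastically monotone in a univariate input model. We assume distinct observations, exact response evaluations, and $B$ between a large constant and $e^{\sqrt m}$. If $B$ is at least a fixed power of $m$, the smallest worst-case expected probability content of a confidence interval has order $B^{-1/2}(\ln m)(\ln B)^{-3/2}$. The order becomes $B^{-1/2}(\ln m)^{1/2}(\ln B)^{-3/4}$ when all input models must be chosen in advance. If $\ln B\le\sqrt{\ln m}$, no procedure improves on the order statistics by more than a constant factor in the worst case. Between these regimes our bounds differ by a factor $O(\ln\ln m)$. The upper bounds come from a two-phase procedure whose coverage holds for every response, monotone or not. They count evaluations and disregard overhead.

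Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Input uncertainty, nonparametric bootstrap, percentile estimation, stochastic order, minimax lower bound

## 1. INTRODUCTION

An analyst who bootstraps the input model of a simulation incurs two computational errors. Only finitely many bootstrapped input models are examined, and each receives only finitely many replications. Yi and Xie [2017] call these the outer and inner level uncertainty. They reduce the second by screening, common random numbers (CRN) and antithetic variates. For the first, their Theorem 3.1 uses two order statistics of $B$ independent bootstrapped responses. Their final confidence interval (CI) is built to contain both order statistics, so better inner sampling cannot remove this part of its width.

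The order statistics ignore a property shared by both of their test problems: longer service times increase congestion, and longer activities delay a project. This monotonicity is also the usual reason that CRN and antithetic variates work. *We ask how much of the outer level error can be removed by using monotonicity alone.*

Balanced, antithetic, importance and quasi-random resampling all reduce bootstrap Monte Carlo error [Davison et al. 1986; Hall 1989; Johns 1988; Do and Hall 1991]. They are designed mainly for nearly linear statistics. Lam and Qian [2022] and Lam [2022] save effort by replacing the bootstrap percentile with a different measure of uncertainty. Multilevel nested simulation lowers the cost of the inner level and keeps independent outer sampling [Giles and Haji-Ali 2019].

The closest results concern monotone functions of $d$ variables. Novak [1992] showed that adaptation speeds up randomized integration for $d=1$. Papageorgiou [1993] obtained the adaptive rate $B^{-1/2-1/d}$ for fixed $d$, and Bousquet [2012] studied exceedance probabilities. In high dimension, approximation to a small fixed accuracy takes $\exp(\tilde\Theta(\sqrt d))$ evaluations [Bshouty and Tamon 1996; Blum et al. 1998; Kunsch 2019]. Applied to the $m$ resampled observations, these bounds give no improvement in order until $\ln B$ is about $\sqrt m$. For Lipschitz functionals of Brownian motion, Creutzig et al. [2009] placed the randomized integration error between the orders $B^{-1/2}(\ln B)^{-3/2}$ and $B^{-1/2}(\ln B)^{-1/2}$. The exponent $3/2$ recurs here. However, our responses need not be continuous, and the tails of the data introduce a dependence on $m$.

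Our contributions are the following. They concern one univariate input model, distinct data, and $B$ between a large constant and $e^{\sqrt m}$. A CI is measured by its expected bootstrap probability content, in the worst case over monotone responses.

1. We prove lower bounds for all procedures that make $B$ exact evaluations at input models of their choice. They show that the order-statistic interval is optimal up to a constant when $\ln B\le\sqrt{\ln m}$.
2. We construct a two-phase procedure that, with exact evaluations, keeps its coverage for every response. For monotone responses it improves on the order $B^{-1/2}$ by an unbounded factor once $\ln B/(\sqrt{\ln m}\,\ln\ln m)\to\infty$.
3. When $B$ is at least a fixed power of $m$, the bounds match for both sequential and one-stage designs. The gain from sequential design is the square of the gain from one-stage design, and two phases achieve it.

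We do not optimize the number of inner replications, and our procedure is not computationally efficient. Section 2 formulates the problem and Section 3 presents the bounds. Section 4 returns to the two test problems, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. PROBLEM DESCRIPTION AND PROPOSED APPROACH

Condition on data $x_1<\dots<x_m$. A bootstrapped input model $F$ is the empirical distribution of $m$ draws with replacement. Let $\mathcal F_m$ be the set of all such models. Let $N_i$ count the draws of $x_i$, and put $S_i=N_1+\dots+N_i=mF(x_i)$.

Write $F\preceq F'$ if $F(x)\ge F'(x)$ for all $x$. A function of the input model is *monotone* if it is nondecreasing in this order. A set is an *upper set* if its indicator is monotone. Two sets are *incomparable* if no member of one is comparable with a member of the other.

The unknown mean response is $\mu(F)\in(-\infty,\infty]$. Fix $\beta\in(0,1)$ and $\alpha\in(0,1/2)$. The target is
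$$Q=\inf\{x:G(x)\ge1-\beta\},\qquad G(x)=\Pr(\mu(F)\le x).$$

A *procedure* evaluates $\mu$ exactly at no more than $B$ distributions on $\mathbb R$ and returns an interval $[C_L,C_U]$. It may choose these distributions randomly and sequentially, and they need not belong to $\mathcal F_m$. It is *one-stage* if it chooses all of them before seeing any response. It is *valid for $\mu$* if $\Pr(Q\in[C_L,C_U])\ge1-\alpha$.

The response has no prescribed scale, so we measure the interval by its *content*
$$W=\Pr\big(C_L<\mu(F)<C_U\mid C_L,C_U\big),$$
where $F$ is a fresh bootstrapped model. Where $G$ is linear, content is proportional to width. The interval of Yi and Xie runs from the $k_1$th to the $k_2$th order statistic, with $k_2-k_1$ of order $\sqrt B$. Its expected content is $(k_2-k_1)/(B+1)$, up to twice the largest jump of $G$.

Put $b=\ln B$ and $L=\ln m$. Our lower and upper bounds use, respectively,
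$$\delta=\min\Big\{1,\ \frac{\sqrt L}{b},\ \frac{L}{b^{3/2}}\Big\},\qquad \Delta=\min\Big\{1,\ \delta\Big(1+\ln^+\frac Lb\Big)\Big\}.$$
Throughout, we assume
$$B_0\le B\le e^{\sqrt m}.\tag{1}$$
The positive constants $B_0$, $c$ and $K$, and those hidden by $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\beta$ unless we say otherwise.

For the lower bound, we find a set of probability about $\delta$ that splits into many incomparable pieces. Monotonicity does not link the responses on these pieces, so a procedure must sample them. For the upper bound, we learn the boundary of $\{\mu>Q\}$ well enough to concentrate the remaining evaluations on a set of probability about $\Delta$.

## 3. LOWER BOUNDS AND A TWO-PHASE APPROACH

### 3.1. Quantifying the Unavoidable Sampling Error

We first show that $O(1/\delta)$ finely divided layers cover most of the bootstrap distribution. Let $N^-=(N_1,\dots,N_{\lfloor m/2\rfloor})$.

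**THEOREM 3.1.** *Fix $\gamma\in(0,1)$ and assume (1), with $B_0$ and $K$ here depending on $\gamma$. There are a monotone statistic $\Sigma$ on $\mathcal F_m$ and at most $K/\delta$ of its level sets, called layers, with total probability at least $1-\gamma$. Each layer is a union of pairwise incomparable cells of probability at most $B^{-5}$. The statistic and the cells depend only on $N^-$.*

Following Bakhvalov [1959], we then perturb the response independently on the cells of one layer. A one-stage design has the further handicap of not knowing which layer matters.

**THEOREM 3.2.** *Assume (1). If a procedure is valid for every monotone response, then for some monotone response with values in $[0,2]$,*
$$\mathrm E\,W\ge c\,\delta/\sqrt B .$$
*If the procedure is one-stage, the bound improves to $c\sqrt{\delta/B}$. The same bounds hold for $\mathrm E(C_U-C_L)$.*

For the responses in the proof, $G$ is within $2B^{-5}$ of a line of slope one near $Q$. The bound on width therefore does not come from a flat part of $G$.

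The bounds also apply to simulation runs. A *monotone simulator* is a coordinatewise nondecreasing function $f:\mathbb R^T\to[0,2]$. Its response $\mu(F)$ is the mean of $f$ under $T$ independent draws from $F$. A run evaluates $f$ at any input vector the procedure chooses, which allows CRN, antithetic variates and changes of measure.

**COROLLARY 3.3.** *Assume (1) and $T\ge12m^2\ln B$. If a procedure makes at most $B$ runs and is valid for every monotone simulator of length $T$, then the bounds of Theorem 3.2 hold for some such simulator.*

### 3.2. Reducing the Sampling Error

We represent each bootstrapped model by a continuous code. For $u\in[0,1]$ let $\bar u=\min(u,1-u)$, and define
$$\phi(y)=\begin{cases}y/\sqrt b,&0\le y\le b,\\ \max\{(by)^{1/4},\sqrt{y/L}\},&y>b,\end{cases}\qquad \Theta(u)=\int_{1/2}^u\frac{m\,dv}{\phi(m\bar v)}.$$
Then $\Theta$ is an increasing bijection from $(0,1)$ to $\mathbb R$. A *code* is the vector $Y=(\Theta(U_1),\dots,\Theta(U_m))$, where $U_1<\dots<U_m$ are uniform order statistics.

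For $y\in\mathbb R^m$, let $F_y$ be the empirical distribution of the values $x_{\lceil m\Theta^{-1}(y_i)\rceil}$. Thus $F_Y$ is a bootstrapped model, and $y\le y'$ implies $F_y\preceq F_{y'}$.

Order the points $y$ by $\mu(F_y)$, breaking ties by $\sum_iy_i$. The *rank* $R(y)$ is the probability that $Y$ does not come after $y$. For every response, $R(Y)$ is uniform on $(0,1)$. Ranks are unknown, but those of evaluated codes can be compared. Put $p=1-\beta$.

A *screening function* is a nondecreasing $\tau:\mathbb R^m\to\mathbb R$ with $\tau(y+s\mathbf 1)=\tau(y)+s$, where $\mathbf 1=(1,\dots,1)$. It predicts $R(y)>p$ when $\tau(y)>0$. Its survival probability and weighted prediction error are
$$\pi_\tau(y)=\frac{\Delta^2}{\max\{\Delta,\min(|\tau(y)|,1)\}^2},\qquad v(\tau)=\mathrm E\,\frac{|1\{R(Y)>p\}-1\{\tau(Y)>0\}|}{\pi_\tau(Y)}.$$
Codes far from the predicted boundary, on either side, seldom survive. The next theorem provides one family of screening functions that serves all monotone responses and is small enough to select from with $B/2$ evaluations.

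**THEOREM 3.4.** *Assume (1). There is a family $\mathcal T$ of at most $\exp(B^{1/4})$ screening functions, depending only on $m$ and $B$, with the following properties. Every $\tau\in\mathcal T$ has $\mathrm E\,\pi_\tau(Y)\le41\Delta$. Every monotone response has $\min_{\tau\in\mathcal T}v(\tau)\le K\Delta$.*

**3.2.1. Phase I: Selecting a Screening Function.** Let $n=\lfloor B/2\rfloor$. We select from the finite family by empirical error, as in Benedek and Itai [1991].

(1) Draw and evaluate $n$ independent codes. Label the $\lceil\beta n\rceil$ of highest rank by 1 and the rest by 0.

(2) Let $\hat v(\tau)$ be the sample version of $v(\tau)$, with these labels in place of $1\{R>p\}$. Choose a minimizer $\hat\tau\in\mathcal T$. Set $\pi=\pi_{\hat\tau}$, $\bar\pi=\mathrm E\,\pi(Y)$, and
$$e_n=\frac{2+\sqrt{\ln(2|\mathcal T|)}}{\Delta^2\sqrt n},\qquad h=\sqrt{\frac{2\bar\pi\,(\hat v(\hat\tau)+2e_n/\alpha)}{\alpha n}}.$$

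**3.2.2. Phase II: Screening and Estimation.** Averages over $Y$ are taken with $\hat\tau$ fixed, and they require no evaluations.

(3) Draw fresh codes, retaining each code $y$ with probability $\pi(y)$, until there are $n$ survivors $Y^1,\dots,Y^n$. Evaluate only the survivors.

(4) Define the nondecreasing function
$$\hat G(x)=\Pr(\hat\tau(Y)\le0)+\frac1n\sum_{j=1}^n\frac{\bar\pi}{\pi(Y^j)}\Big(1\{R(Y^j)\le x\}-1\{\hat\tau(Y^j)\le0\}\Big).$$
Its value at the rank of any survivor can be computed from comparisons.

(5) Let $C_L$ be the response of the highest-ranked survivor with $\hat G<p-h$. Let $C_U$ be the response of the lowest-ranked survivor with $\hat G>p+h$. If the required survivor does not exist, use $-\infty$ or $\infty$, respectively.

The *one-stage version* replaces every $\pi_\tau$ by 1. It evaluates ordinary independent bootstrapped models and changes only their analysis.

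**THEOREM 3.5.** *Assume (1). Both versions are valid for every response. For every monotone response, the two-phase procedure has $\mathrm E\,W\le K\Delta/\sqrt B$, and the one-stage version has $\mathrm E\,W\le K\sqrt{\Delta/B}$.*

### 3.3. The Minimax Content

Let $w_{\rm seq}$ be the infimum of $\sup_\mu\mathrm E\,W$, where $\mu$ is monotone and the procedure is valid for all monotone responses. Define $w_{\rm one}$ in the same way for one-stage procedures. Theorems 3.2 and 3.5 immediately give the following.

**COROLLARY 3.6.** *Assume (1).*

*(a) If $B\ge m^\varepsilon$ for a fixed $\varepsilon>0$, then, with constants also depending on $\varepsilon$,*
$$w_{\rm seq}\asymp\frac{\ln m}{\sqrt B\,(\ln B)^{3/2}},\qquad w_{\rm one}\asymp\frac{\sqrt{\ln m}}{\sqrt B\,(\ln B)^{3/4}}.$$

*(b) If $\ln B\le\sqrt{\ln m}$, then $w_{\rm seq}\asymp w_{\rm one}\asymp B^{-1/2}$.*

In the remaining range our bounds do not match. They differ by the factor $\Delta/\delta\le1+\ln\ln m$ for sequential designs, and by its square root for one-stage designs.

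## 4. EXAMPLES

### 4.1. A Single-Server Queue

With Poisson arrivals at rate $\lambda$ and nonnegative service times $X\sim F$, put $\rho=\lambda\mathrm EX$. The steady-state mean number in the system is $\rho+\lambda^2\mathrm EX^2/(2(1-\rho))$ if $\rho<1$, and is infinite otherwise. This response is monotone on $\mathcal F_m$, which is all that Theorem 3.5 uses. The unstable bootstrapped queues noted by Yi and Xie therefore need no special treatment.

### 4.2. A Stochastic Activity Network

The longest path is nondecreasing in every activity time. Bootstrap one activity's distribution and generate its times by inversion with CRN. Conditional on the random numbers, the average of any fixed number of replications is then a monotone response that is evaluated exactly. Theorem 3.5 applies to its percentile. The difference between that percentile and $Q$ is inner level error and must be controlled separately.

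### 4.3. The Overhead Cost

We prove that $\mathcal T$ exists but give no efficient way to construct or search it. Our constants are large, and we make no claim about performance at moderate budgets. The lower bounds are worst-case statements, so a particular smooth response may allow a greater improvement.

## 5. CONCLUSIONS

For monotone responses evaluated exactly, the outer level interval of Yi and Xie can be improved, and the worst-case improvement is logarithmic throughout (1). When $B$ is a fixed power of $m$, the best sequential design reduces the content by a factor of order $(\ln B)^{1/2}$. The best one-stage design reduces it by a factor of order $(\ln B)^{1/4}$. Neither gain requires giving up coverage for nonmonotone responses. An efficient implementation and the exact order in the intermediate range remain open.

## APPENDIX

We take $B_0$ large, so that $m\ge b^2$ is also large. Put $a=B^{-5}$, and note that $1/\Delta\le1/\delta\le b^{3/2}$. Other auxiliary symbols are local to each proof.

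Witsenhausen [1975] proved that the maximal correlation between $(A_1,\dots,A_m)$ and $(A_1',\dots,A_m')$, for i.i.d. pairs $(A_j,A_j')$, equals that between $A_1$ and $A_1'$. Hence, for any functions $f,g$ and $i\le i'\le m/2$,
$$|\mathrm{Corr}(f(S_i),g(S_{i'}))|\le\sqrt{i/i'},\qquad|\mathrm{Corr}(f(N^-),g(N_m))|\le(m-1)^{-1/2}.\tag{2}$$
To verify this, let $I$ be uniform on $\{1,\dots,m\}$. For the first bound, use the pair $(1\{I\le i\},1\{I\le i'\})$. For the second, use $(I\,1\{I\le m/2\},1\{I=m\})$. The conditional mean of the last indicator lies in $[0,2/m]$ and so has variance at most $m^{-2}$, while the indicator has variance $(m-1)/m^2$.

We also use Poissonization. The $N_i$ are independent Poisson(1) variables conditioned on having sum $m$, an event of probability at least $1/(e\sqrt m)$.

### PROOF (THEOREM 3.1)

*Case 1: $b\le L/10^4$.* We adapt the random monotone formulas of Talagrand [1996]. Let $M=\lfloor\frac12\log_4(m/2)\rfloor$ and $r=\lceil30b\rceil\le M/80$. For $M<\ell\le2M$, define the monotone bits
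$$\xi_\ell=1\{S_{4^\ell}\le4^\ell-2^\ell\}.$$
Since $\mathrm{Var}\,S_{4^\ell}\ge4^\ell/2$, the Berry–Esseen theorem gives $\mathrm E\xi_\ell\ge1/20$. By (2), $\sigma=\sum_\ell\xi_\ell$ has variance at most $M$.

A *term* is a set of $r$ of these indices, and $F$ *satisfies* it if all the corresponding bits equal 1. In that event, $X=\sum_{\ell\text{ in the term}}2^{-\ell}S_{4^\ell}$ lies at least $r$ below its mean. The variable $X$ is a sum of $m$ independent nonnegative variables whose second moments total $\sum_{\ell,\ell'}2^{-|\ell-\ell'|}\le3r$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathrm Ee^{-(X-\mathrm EX)/3}\le e^{r/6}$. A given term is therefore satisfied with probability at most $e^{-r/6}\le a$.

Attach independent uniformly random terms to the points of a unit-rate Poisson process on $(0,\infty)$. Given $F$, the satisfied points form a Poisson process of rate $\lambda(\sigma)=\binom\sigma r/\binom Mr$. Let $\Gamma$ be its first point. Put $\eta=\gamma/6$, and divide $(0,\infty)$ into windows $[(1+\eta)^u,(1+\eta)^{u+1})$, $u\in\mathbb Z$. With joint probability at least $1-\gamma$, the following all hold:

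- $|\sigma-\mathrm E\sigma|\le\sqrt{2M/\gamma}$.
- $\eta\le\lambda(\sigma)\Gamma\le1/\eta$.
- The window containing $\Gamma$ contains no other satisfied point.

Indeed, the first fails with probability at most $\gamma/2$. When it holds, $\sigma\ge M/40\ge2r$, and the other two fail with conditional probabilities at most $2\eta$ and $\eta/(1+\eta)$. Fix a realization of the marked process for which the three conditions hold with bootstrap probability at least $1-\gamma$.

In the stated range of $\sigma$, we have $1\le\lambda(\sigma+1)/\lambda(\sigma)\le1+80r/M$. The conditions thus confine $\ln\Gamma$ to a fixed interval of length $\lesssim1+b/\sqrt L\lesssim1/\delta$. This interval corresponds to $O(1/\delta)$ windows.

Let $u$ index the window containing $\Gamma$. Set $\Sigma=-2u$ if that window has exactly one satisfied point, and $\Sigma=-2u+1$ if it has more. Set $\Sigma=-\infty$ if no point is satisfied. Increasing $F$ enlarges the set of satisfied points, so $\Sigma$ is monotone.

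The layers are the sets $\{\Sigma=-2u\}$ for the windows just identified. Split each layer into cells according to the unique satisfied point in its window. Comparable members of a layer satisfy the same point, so distinct cells are incomparable. Each cell has probability at most $a$.

*Case 2: $b>L/10^4$.* Let $d=\lceil10b+L\rceil$, $M=\lfloor\log_4(m/d)\rfloor$ and $q=\lceil d/M\rceil$. Then $d\asymp b$, $M\asymp L$ and $q\le\min(d,2d/M)$. For $0\le\ell<M$ and $1\le k\le q$, define
$$D_{\ell k}=-\big\lfloor2^{-\ell}S_{4^\ell(q+k)}\big\rfloor,\qquad\Sigma=\sum_{\ell,k}D_{\ell k}.$$
All subscripts of $S$ are at most $m/2$, and each $D_{\ell k}$ is monotone. The cells are the sets on which the array $(D_{\ell k})$ is constant. Distinct cells with the same $\Sigma$ are incomparable.

Each $D_{\ell k}$ has standard deviation at most $\sqrt{2q}+1/2\le2\sqrt q$. By (2), entries in rows $\ell\ne\ell'$ have correlation at most $\sqrt2\,2^{-|\ell-\ell'|}$. Therefore
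$$\mathrm{Var}\,\Sigma\le16q^3M\lesssim b^3/L^2\le\delta^{-2}.$$
By Chebyshev's inequality, $O(1/\delta)$ integer values of $\Sigma$ carry probability at least $1-\gamma$.

To bound the probability of a cell, Poissonize and reveal the counts in order. The subscript $4^\ell(q+k)$ exceeds the preceding one by at least $4^\ell$. Given the earlier counts, prescribing $D_{\ell k}$ confines an independent Poisson$(4^\ell)$ variable to $2^\ell$ values. This has probability at most $2^\ell/\sqrt{2\pi4^\ell}<1/2$. Each cell thus has bootstrap probability at most $e\sqrt m\,2^{-d}\le a$. ∎

### PROOF (THEOREM 3.2)

*Step 1: Blocks.* Let $\kappa=(1-\beta)/3$, and consider the upper set $\mathcal E=\{N_m\ge2/\beta\}$. Markov's inequality and the Poisson limit give $c_\beta\le\Pr(\mathcal E)\le\beta/2$ for some $c_\beta>0$. Apply Theorem 3.1 with $\gamma=\kappa c_\beta/8$.

Split each level set that is not a layer into cells according to the value of $N^-$. By Poissonization, these cells have probability at most $e\sqrt m\,e^{-\lfloor m/2\rfloor}\le a$. List all cells by increasing $\Sigma$. Within a level that is not a layer, list them by decreasing $\sum_{i\le m/2}S_i$. If $F\preceq F'$, the cell of $F'$ is then no earlier than the cell of $F$.

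Let $\rho(F)$ be the total probability of the cells up to and including that of $F$. It is monotone, and $x-a\le\Pr(\rho\le x)\le x$ on $[0,1]$. By (2),
$$\Pr(\mathcal E,\ \rho\le\kappa)\ge c_\beta(\kappa-a)-(m-1)^{-1/2}\ge4\gamma.$$

Take $J=\lceil K'/\delta\rceil$, and define blocks $D_j=\{(j-1)\kappa/J<\rho\le j\kappa/J\}$ for $1\le j\le J$. Each has probability at most $2\kappa/J\le1/J$. Call a block *good* if it lies inside one layer and $\Pr(D_j\cap\mathcal E)\ge\gamma/J$.

Each layer meets at most two blocks that it does not contain. For a large constant $K'$, the blocks contained in no layer therefore have total probability at most $2\gamma$. The blocks failing the second condition contribute at most $\gamma$ to $\Pr(\mathcal E,\rho\le\kappa)$. There are consequently at least $\gamma J$ good blocks.

*Step 2: Responses.* Fix a good block $D$. Let $A$ consist of all cells after $D$, together with any selection of the cells of $D$. Since the cells of $D$ are incomparable, $A$ is an upper set. With $F'$ an independent bootstrapped model, define
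$$r(F)=\Pr\big(F'\notin\mathcal E,\ \rho(F')\le\rho(F)\mid F\big),\qquad\mu_A=r+1_{A\cap\mathcal E}.$$
This response is monotone and takes values in $[0,2]$.

Extend it to all distributions by $\mu_A(F)=\mu_A(F^\circ)$. Here $F^\circ\in\mathcal F_m$ is defined by $F^\circ(x_i)=\lfloor mF(x_i)+1/2\rfloor/m$ for $i<m$. Rounding preserves the order. An evaluation reveals at most whether one cell of $D$ belongs to $A$, and it reveals nothing about $A$ if $F^\circ\notin D$.

Put $\theta=\Pr(\mathcal E\setminus A)\le\kappa$. We have $\mu_A\ge1$ on $A\cap\mathcal E$, and $\mu_A=r\le\rho\le\kappa$ on $\mathcal E\setminus A$. For $\kappa\le x\le1-\beta/2$, it follows that
$$G(x)=\theta+\Pr(\mathcal E^c,\ r\le x)\in[\theta+x-a,\ \theta+x].$$
We will use only the weaker property
$$|G(x)-\theta-x|\le2a\qquad\text{for }3\kappa/2\le x\le1-2\beta/3.\tag{3}$$
Since $1-\beta-\theta\in[2\kappa,1-\beta]$, property (3) gives $|Q-(1-\beta-\theta)|\le3a$. It also shows that, for all sufficiently small $\ell$, an interval containing $Q$ and of length at least $\ell$ has content at least $\ell-4a$.

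*Step 3: Two priors.* Let $\bar n$ be an upper bound on the expected number of evaluations with $F^\circ\in D$. For a sequential procedure, take any good block and $\bar n=B$. For a one-stage procedure, the design does not depend on $\mu$, so some good block allows $\bar n=B/(\gamma J)\ge1$. Set
$$\epsilon=\frac{1-2\alpha}{6\sqrt{\bar n}},\qquad\ell=\frac{\epsilon\gamma}J.$$
In the two cases, $\ell\asymp\delta/\sqrt B$ and $\ell\asymp\sqrt{\delta/B}$. In both, $\ell\to0$ and $\sqrt a/\ell\to0$ as $B\to\infty$, uniformly in $m$.

Under $P_\pm$, include each cell of $D$ in $A$ independently with probability $1/2\pm\epsilon$. The relative entropy between these two Bernoulli laws is at most $16\epsilon^2$. By the chain rule and Pinsker's inequality, the two laws of the procedure's observations and output are within total variation distance $3\epsilon\sqrt{\bar n}=(1-2\alpha)/2$.

Let $q_\pm=1-\beta-\mathrm E_\pm\theta$. Then $q_+-q_-=2\epsilon\Pr(D\cap\mathcal E)\ge2\ell$. Since $\mathrm{Var}_\pm\theta\le a/4$, we have $P_\pm(|Q-q_\pm|\le\ell/2)=1-o(1)$.

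Validity gives $P_-(C_L\le q_-+\ell/2)\ge1-\alpha-o(1)$. Hence the same event has $P_+$-probability at least $1/2-o(1)$. Also, with $P_+$-probability at least $1-\alpha-o(1)$, the interval covers $Q$ and $Q\ge q_+-\ell/2$.

With $P_+$-probability at least $(1-2\alpha)/4$, the interval therefore covers $Q$ and has length at least $\ell$. Some fixed $A$ gives this event at least the same probability. For that $A$, both $\mathrm E\,W$ and $\mathrm E(C_U-C_L)$ are at least $(1-2\alpha)(\ell-4a)/4$. ∎

### PROOF (COROLLARY 3.3)

Let $f(z)=\mu_A(\hat F_z)$, where $\hat F_z$ is the empirical distribution of $z\in\mathbb R^T$. This is a monotone simulator, and one run reveals no more than one evaluation of $\mu_A$.

For $T$ independent draws from $F$, we have $\Pr(\sup_x|\hat F_z(x)-F(x)|\ge s)\le2e^{-2Ts^2}$ [Massart 1990]. Taking $s=1/(2m)$ shows that, for $F\in\mathcal F_m$, rounding recovers $F$ except with probability $2B^{-6}$. The simulator's response is thus within $a$ of $\mu_A$ on $\mathcal F_m$. Property (3) still holds, and Step 3 applies unchanged. ∎

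### PROOF (THEOREM 3.4)

We need three lemmas. The first bounds the probability of a set that is thin in the direction $\mathbf 1$.

**LEMMA A.1.** *Let $S,S'\subseteq\mathbb R^m$ be Borel sets. Suppose that $\{s:y+s\mathbf 1\in S\}$ has measure at most $t$ for every $y$, and that $S+s\mathbf 1\subseteq S'$ for $0\le s\le1/2$. Then $\Pr(Y\in S)\le4t\Pr(Y\in S')^{1/2}$.*

*Proof.* The image of a uniform variable under $\Theta$ has density $\phi(m\bar u)/m$ at $\Theta(u)$. Its logarithmic derivative is $\mathrm{sign}(1/2-u)\phi'(m\bar u)$. The density $g$ of $Y$ is $m!$ times the product density on the cone $y_1<\dots<y_m$, which is invariant under shifts along $\mathbf 1$. The logarithmic derivative $\sigma$ of $g$ in that direction is a sum of $m$ independent centered terms, so
$$\mathrm E\sigma(Y)^2=2\int_0^{m/2}\phi'(y)^2\,dy\le2\Big(1+\frac18+\frac14\Big)<3.$$
The fundamental theorem of calculus gives $g(y)\le\int_0^{1/2}[(2+|\sigma|)g](y+s\mathbf 1)\,ds$. Integrating over $S$ yields $\Pr(Y\in S)\le t\,\mathrm E[(2+|\sigma(Y)|)1_{S'}(Y)]$. Now apply the Cauchy–Schwarz inequality. ∎

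The second lemma generates the code by repeated bisection, in the manner of Komlós et al. [1975].

**LEMMA A.2.** *Suppose $\Delta<1$. One can write $Y=\Psi(Z)$, where $Z$ is standard normal in $\mathbb R^m$ and $\Psi$ is a $C^1$ diffeomorphism onto the ordered cone. There are weights $w_k>0$ and a random variable $H$ with $\|H\|_{16}\lesssim1$ such that*
$$\max_i\sum_kw_k\Big|\frac{\partial Y_i}{\partial Z_k}\Big|\le\Delta H,$$
*and the set $\Omega=\{\omega\in\mathbb N_0^m:\sum_kw_k\omega_k^{1/4}\le1\}$ has at most $B^{1/5}$ elements.*

*Proof. Step 1: The tree.* Put $U_0=0$ and $U_{m+1}=1$. Starting from $(0,m+1)$, split each index interval $(l,r)$ with $r-l\ge2$ at $k=\lfloor(l+r)/2\rfloor$. Call this interval node $k$, and put $n_k=r-l$. For indices, write $\bar k=\min(k,m+1-k)$.

Both parts of node $k$ have length between $n_k/3$ and $2n_k/3$. In particular, $n_k\le3\bar k$. The nodes with $l<i<r$ form the *chain of $i$*, along which sizes decrease by a factor of at least $3/2$. On this chain, $|\bar i-\bar k|<n_k$, and so $\bar i\le4\bar k$.

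Of any two nodes, one has its split point outside the interior of the other. Split points of nodes of size at least $s$ are therefore at least $s/3$ apart. Together with $n_k\le3\bar k$, this gives
$$\#\{k:\ y\le\bar k<2y,\ n_k\ge s\}\le18y/s.\tag{4}$$

The ratios $V_k=(U_k-U_l)/(U_r-U_l)$ are independent Beta$(k-l,r-k)$ variables. Generate $V_k$ as an increasing function of $Z_k$. This defines $\Psi$.

The increasing map from a standard normal variable to a density $e^{-P}$ on an interval, with $P''\ge\kappa>0$, is $\kappa^{-1/2}$-Lipschitz [Caffarelli 2000]. Here $P''\ge n_k-2$. Checking $n_k=2$ directly, we obtain $V_k'\le\sqrt{3/n_k}$ for all $k$.

*Step 2: Derivatives.* If $i\notin(l,r)$, then $\partial U_i/\partial V_k=0$. Otherwise, $\partial U_i/\partial V_k=(U_r-U_l)T_k(U_i)$, where $T_k$ is the piecewise linear function equal to 0 at $U_l,U_r$ and to 1 at $U_k$. Concavity of $u\mapsto\bar u$ gives $T_k(U_i)\le\bar U_i/\bar U_k$. With $\chi(y)=y/\phi(y)$, it follows that
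$$0\le\frac{\partial Y_i}{\partial Z_k}\le\chi(m\bar U_i)\,\frac{(U_r-U_l)V_k'}{\bar U_k}.\tag{5}$$
Both $\phi$ and $\chi$ are nondecreasing. Hence $\phi(sy)\le s\phi(y)$ and $\chi(sy)\le s\chi(y)$ for $s\ge1$.

Define
$$H_1=\max_k\frac{m(U_r-U_l)}{n_k+\ln(b+\bar k)},\qquad H_2=\max_{\bar k\ge50}\frac{\bar k}{m\bar U_k},\qquad H_3=1+\max_i\frac{m\bar U_i}{\bar i}.$$
Binomial tail bounds give $\Pr(mU_j>x)\le e^{-x/8}$ for $x\ge2j$, and $\Pr(mU_j\le x)\le(ex/j)^j$. Also, $U_r-U_l$ has the law of $U_{n_k}$. For $s\ge16$, symmetry and union bounds now give
$$\Pr(H_1>s)\lesssim e^{-s/4},\qquad\Pr(H_2>s)\lesssim s^{-50},\qquad\Pr(H_3>1+s)\lesssim e^{-s/8}.$$
All three variables thus have bounded 48th moments.

For $\bar k\ge50$, the fraction in (5) is at most $\sqrt3H_1H_2(n_k+\ln(b+\bar k))/(\sqrt{n_k}\,\bar k)$.

There are at most 98 other nodes, each with $n_k<150$. For them, the fraction is at most $V_k'/\bar V_k$. Each of the finitely many beta laws involved has a density $g$ and distribution function $P$ with $g(v)\bar v\gtrsim\min(P(v),1-P(v))$, by their power behavior at 0 and 1. The normal Mills ratio then gives $V_k'/\bar V_k\lesssim1+|Z_k|$.

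By Hölder's inequality, there is therefore a variable $H_0$ with $\|H_0\|_{16}\lesssim1$ such that, for every $i$ and every $k$ on its chain,
$$\frac{\partial Y_i}{\partial Z_k}\le H_0\,\lambda_k\,\frac{\chi(\bar i)}{\chi(\bar k)},\qquad\lambda_k=\frac{n_k+\ln(b+\bar k)}{\sqrt{n_k}\,\phi(\bar k)}.\tag{6}$$

*Step 3: Sums along chains.* Put $\lambda_*=b\delta=\min(\sqrt L,L/\sqrt b)$, $\nu_k=\lambda_*/\lambda_k$ and $\psi(x)=\min(x,1/x)^{1/2}$. We claim that
$$\sum_{k\text{ on the chain of }i}\psi(\nu_k)\frac{\chi(\bar i)}{\chi(\bar k)}\lesssim1.\tag{7}$$
The ratio $\chi(\bar i)/\chi(\bar k)$ is always at most 4. Since sizes decrease geometrically, $\sum_k\psi(sn_k^u)\lesssim1$ along a chain, uniformly in $s>0$ and $|u|\ge1/2$. Divide the chain into three parts.

- If $n_k\le\bar i/2$, then $\bar k\asymp\bar i$. Thus $\lambda_k\asymp\max(sn_k^{1/2},s'n_k^{-1/2})$, with $s,s'$ independent of $k$.
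- If $\bar i/2<n_k\le b$, then $\bar k\asymp n_k$. Thus $\lambda_k\asymp\sqrt b\max(n_k^{-1/2},n_k^{-3/2}\ln b)$.
- Otherwise, $y=\max(\bar i,b)\le2n_k\le6\bar k$. Since $\chi(x)/\sqrt x$ is nondecreasing on $[b,\infty)$, we get $\chi(\bar i)/\chi(\bar k)\le6\sqrt{y/(2n_k)}$.

The preceding observation bounds the first two parts, and the third is bounded by a geometric series. This proves (7).

*Step 4: Counting nodes.* We claim that, for $x>0$,
$$\#\{k:\nu_k\le x\}\lesssim b(x+x^8)+Lx^2\,1\{x\ge1/4\}.\tag{8}$$
Each node counted satisfies
$$\text{(I)}\quad\frac{\ln(b+\bar k)}{\phi(\bar k)}\ge\frac{\lambda_*}{2x}\qquad\text{or}\qquad\text{(II)}\quad n_k\ge\frac{\lambda_*^2\phi(\bar k)^2}{4x^2}.$$
Note that $\lambda_*\ge(\ln b)/\sqrt b$. If (I) holds and $\bar k\le b$, then $\bar k\le4xb$. If (I) holds and $\bar k>b$, use $\ln(b+\bar k)\lesssim(\bar k/b)^{1/8}\ln b$ and $\phi(\bar k)\ge\sqrt b(\bar k/b)^{1/4}$ to get $\bar k\lesssim x^8b$.

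If (II) holds and $\bar k<b$, then $n_k\ge(\bar k/(2xb))^2$. At most $4xb$ nodes have $\bar k\le2xb$. Summing (4) over dyadic $y>xb$ bounds the number of the others by $144xb$.

If (II) holds and $\bar k\ge b$, then $n_k\ge\lambda_*^2\bar k/(4x^2L)$. Summing (4) over the $O(L)$ dyadic ranges gives $O(x^2\max(b,L))$ nodes. When $L>b$, the inequality $n_k\le3\bar k$ also forces $x\ge1/4$. This proves (8).

*Step 5: Weights.* Let $\zeta(s)=\ln\sum_{j\ge0}e^{-sj^{1/4}}$. This function is decreasing. It is $O(\ln(1/s))$ near zero and $O(e^{-s})$ away from zero. The function $x\psi(x)=\min(x^{3/2},x^{1/2})$ is increasing. Grouping the $\nu_k$ dyadically and using (8), we obtain for $t\ge1$
$$\sum_k\zeta\big(t\nu_k\psi(\nu_k)\big)\lesssim b\sum_{j\in\mathbb Z}(2^j+2^{8j})\,\zeta\big(t2^j\psi(2^j)\big)+Le^{-t/23}.$$
The series converges at $t=1$ and tends to zero as $t\to\infty$. The left side is therefore at most $b/10$ for $t=t_0(1+\ln^+(L/b))$, with $t_0$ a large absolute constant.

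Set $w_k=10t\nu_k\psi(\nu_k)/b$. Then
$$|\Omega|\le\sum_{\omega\in\mathbb N_0^m}\exp\Big(\frac b{10}\Big(1-\sum_kw_k\omega_k^{1/4}\Big)\Big)\le e^{b/5}.$$
Finally, (6) and (7) give $\sum_kw_k|\partial Y_i/\partial Z_k|\lesssim t\delta H_0=t_0\Delta H_0$. ∎

In the third lemma, Lipschitz constants refer to the maximum norm on $\mathbb R^m$, and $\|\cdot\|_q$ refers to the law of $Y$. Its first step uses the relation between boundary size and Hermite coefficients found in Ledoux [1994] and Klivans et al. [2008].

**LEMMA A.3.** *The 1-Lipschitz functions from $\mathbb R^m$ to $[-1,1]$ can be partitioned into at most $\exp(B^{1/4})$ classes, each of $L^8$ diameter $O(\Delta)$.*

*Proof.* The claim is trivial if $\Delta=1$, so assume $\Delta<1$.

*Step 1: Hermite approximation.* Let $f:\mathbb R^m\to[0,1]$ be Lipschitz. Let $\hat f(\omega)$ be the orthonormal Hermite coefficients of $\tilde f=f\circ\Psi$. Obtain $Z^\theta$ from $Z$ by replacing $Z_k$ with $Z_k\cos\theta+Z'\sin\theta$, where $Z'$ is an independent standard normal variable. At every angle, the velocity of this rotation is standard normal and independent of the position. Hence
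$$2\sum_\omega\hat f(\omega)^2(1-\cos^{\omega_k}\theta)=\mathrm E\big(\tilde f(Z^\theta)-\tilde f(Z)\big)^2\le\mathrm E\big|\tilde f(Z^\theta)-\tilde f(Z)\big|\le\theta\,\mathrm E|\partial_k\tilde f|.$$
Taking $\theta=s^{-1/2}$ gives $\sum_{\omega_k\ge s}\hat f(\omega)^2\lesssim s^{-1/2}\mathrm E|\partial_k\tilde f|$ for $s\ge1$. Summing over dyadic $s$ gives $\sum_\omega\omega_k^{1/4}\hat f(\omega)^2\lesssim\mathrm E|\partial_k\tilde f|$.

Let $\Pi$ be the projection onto the Hermite polynomials indexed by $\Omega$, and write $|\nabla f|_1=\sum_i|\partial_if|$. Lemma A.2 and the chain rule yield
$$\|f-\Pi f\|_2^2\le\sum_\omega\hat f(\omega)^2\sum_kw_k\omega_k^{1/4}\lesssim\Delta\,\mathrm E\big[H\,|\nabla f(Y)|_1\big].\tag{9}$$

*Step 2: Partitions in $L^1$.* Let $J=\lceil\frac13\log_2(1/\Delta)\rceil$ and $p_j=2^{-32j}$. Let $\mathcal G_j$ consist of the $2^j$-Lipschitz functions $g$ with $|g|\le2^j$ and $\Pr(g(Y)\ne0)\le p_j$. Fix $j<J$, and put $\eta=\Delta2^jp_j^{15/16}$.

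Slice $g\in\mathcal G_j$ into the functions $f_i=\min\{1,(g/\eta-i)^+\}$, for integers $|i|\le\lceil2^j/\eta\rceil$. There are $N\lesssim\Delta^{-11}$ slices. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Thus $\eta\sum_i|\nabla f_i|_1\le2^j1\{g\ne0\}$ almost everywhere. By (9) and Hölder's inequality,
$$\eta\sum_i\|f_i-\Pi f_i\|_2^2\lesssim\Delta2^jp_j^{15/16}=\eta.$$

Each $\Pi f_i$ lies in a unit ball of dimension $|\Omega|$. Partition this ball into at most $(5\sqrt N)^{|\Omega|}$ sets of diameter at most $N^{-1/2}$. Classify $g$ by the sets containing its $N$ projections.

Let $g,g'$ be in the same class, with slices $f_i,f_i'$. At each point, $|f_i-f_i'|\in\{0,1\}$ for all but two values of $i$. Therefore
$$\|g-g'\|_1\le2\eta+\eta\sum_i\|f_i-f_i'\|_2^2\le K_1\eta$$
for an absolute constant $K_1$. The logarithm of the number of classes is at most $b^{O(1)}B^{1/5}$.

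*Step 3: From $L^1$ to $L^8$.* Choose a representative of every class in Step 2. Start with $g_0\in\mathcal G_0$. Given $g_j\in\mathcal G_j$ with $j<J$, let $g_j^*$ be its representative, and define
$$d_j=g_j-g_j^*,\qquad t_j=2^{32}K_1\Delta2^{3j},\qquad g_{j+1}=\mathrm{sign}(d_j)(|d_j|-t_j)^+.$$
By Step 2 and Markov's inequality, $\Pr(g_{j+1}(Y)\ne0)\le p_{j+1}$. Hence $g_{j+1}\in\mathcal G_{j+1}$.

The remainder $d_j-g_{j+1}$ is bounded by $t_j$ and is nonzero with probability at most $2p_j$. Its $L^8$ norm is therefore $O(\Delta2^{-j})$. Also, $\|g_J\|_8\le2^{-3J}\le\Delta$. Telescoping gives $\|g_0-\sum_{j<J}g_j^*\|_8\lesssim\Delta$.

Classify $g_0$ by the sequence $(g_j^*)_{j<J}$. There are at most $\exp(b^{O(1)}B^{1/5})\le\exp(B^{1/4})$ such sequences. ∎

We now prove the theorem. Every screening function is 1-Lipschitz, because $y\le y'+\|y-y'\|_\infty\mathbf 1$. Let $[\tau]$ denote its truncation to $[-1,1]$. From each class in Lemma A.3 that contains some $[\tau]$, put one such $\tau$ in $\mathcal T$.

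Lemma A.1, with $S'=\mathbb R^m$, gives $\Pr(|\tau(Y)|\le t)\le8t$. Consequently,
$$\mathrm E\,\pi_\tau(Y)\le8\Delta+\sum_{j\ge0}4^{-j}\cdot8\cdot2^{j+1}\Delta+\Delta^2\le41\Delta.$$

Let $\mu$ be monotone. Then $R$ is nondecreasing, and both $\{R>p\}$ and its complement are nonempty. Thus $\tau_\mu(y)=\sup\{s:R(y-s\mathbf 1)>p\}$ is a finite screening function. It is nonnegative where $R>p$ and nonpositive elsewhere. Choose $\tau\in\mathcal T$ with $\|[\tau]-[\tau_\mu]\|_8\lesssim\Delta$. We bound $v(\tau)$ in three regions.

The region $|\tau|\le\Delta$ contributes at most $8\Delta$.

An error with $|\tau|>1/4$ forces $|[\tau]-[\tau_\mu]|\ge1/4$. Such errors have probability $O(\Delta^8)$ and contribute $O(\Delta^6)$.

Finally, let $t=2^j\Delta\le1/4$ with $j\ge0$. An error with $t<|\tau|\le2t$ lies in one of the sets
$$\{t<\tau\le2t,\ \tau_\mu\le0\},\qquad\{-2t\le\tau<-t,\ \tau_\mu\ge0\}.$$
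Each meets every line $\{y+s\mathbf 1\}$ in a set of $s$-measure at most $t$. Their shifts by $s\mathbf 1$, for $0\le s\le1/2$, lie in $S'=\{|[\tau]-[\tau_\mu]|\ge t\}$. Since $\Pr(Y\in S')\lesssim(\Delta/t)^8$, Lemma A.1 bounds their probabilities by $O(t(\Delta/t)^4)$. On these sets $1/\pi_\tau\le(2t/\Delta)^2$, so they contribute $O(2^{-j}\Delta)$.

Summing the contributions gives $v(\tau)\lesssim\Delta$. ∎

### PROOF (THEOREM 3.5)

We treat both versions together. In either one, $\Delta^2\le\pi_\tau\le1$.

*Phase I.* The number of labels that differ from $1\{R>p\}$ is $|X-\lceil\beta n\rceil|$, where $X\sim\mathrm{Binomial}(n,\beta)$. Its mean is at most $2\sqrt n$. With the correct labels, $\hat v(\tau)$ would be an average of independent variables in $[0,\Delta^{-2}]$ with mean $v(\tau)$. Hoeffding's maximal inequality therefore gives
$$\mathrm E\max_{\tau\in\mathcal T}|\hat v(\tau)-v(\tau)|\le e_n.\tag{10}$$

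*Phase II.* Condition on Phase I. The survivors are independent, with density $\pi/\bar\pi$ relative to the law of $Y$. Since $R(Y)$ is uniform, for $0\le x\le1$ we have
$$\mathrm E\,\hat G(x)=x,\qquad\mathrm{Var}\,\hat G(x)\le\frac{\bar\pi}n\big(v(\hat\tau)+\Delta^{-2}|x-p|\big).\tag{11}$$

*Coverage.* By (10), $v(\hat\tau)\le\hat v(\hat\tau)+2e_n/\alpha$ except with probability $\alpha/2$. When this holds, (11) and Chebyshev's inequality give $|\hat G(p)-p|\le h$ except with conditional probability $\alpha/2$.

Suppose that $|\hat G(p)-p|\le h$. Since $\hat G$ is nondecreasing, the survivor defining $C_L$ has rank below $p$, and the one defining $C_U$ has rank above $p$. A code with response above $Q$ has rank at least $p$, while a code with response below $Q$ has rank below $p$. Thus $C_L\le Q\le C_U$. This argument does not use monotonicity of $\mu$.

*Content.* Let $R_L$ and $R_U$ be the ranks of the two endpoint survivors, taking 0 and 1, respectively, if they do not exist. Then $W\le R_U-R_L$.

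Condition again on Phase I, and take $x\ge2h$ with $p+2x\le1$. If $\hat G(p+x)>p+h$ and some survivor has rank in $[p+x,p+2x]$, then $R_U\le p+2x$. The survivors' ranks have density at least $\Delta^2$. Hence (11) gives
$$\Pr(R_U>p+2x)\le\frac{4\bar\pi\,(v(\hat\tau)+\Delta^{-2}x)}{nx^2}+e^{-n\Delta^2x}.$$
This bound is trivial if $p+2x>1$. The symmetric argument gives the same bound for $\Pr(R_L<p-2x)$. Integrate these bounds over $\max\{2h,\sqrt{\bar\pi v(\hat\tau)/n},1/n\}\le x\le1$, and bound the probabilities by 1 for smaller $x$. This yields
$$\mathrm E[W\mid\text{Phase I}]\lesssim h+\sqrt{\frac{\bar\pi v(\hat\tau)}n}+\frac{\ln n}{\Delta^2n}.\tag{12}$$

Now let $\mu$ be monotone. Theorem 3.4 gives $\min_{\mathcal T}v\lesssim\Delta$. This also holds for the one-stage version, since replacing $\pi_\tau$ by 1 cannot increase $v$. Because $\ln|\mathcal T|\le B^{1/4}$ and $1/\Delta\le b^{3/2}$, we have $e_n\le\Delta$, and the last term of (12) is $O(\Delta/\sqrt B)$.

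By (10), both $\mathrm E\,\hat v(\hat\tau)$ and $\mathrm E\,v(\hat\tau)$ are $O(\Delta)$. Finally, $\bar\pi\le41\Delta$ in the two-phase procedure and $\bar\pi=1$ in the one-stage version. Applying Jensen's inequality to (12) gives $\mathrm E\,W\lesssim\Delta/\sqrt B$ and $\mathrm E\,W\lesssim\sqrt{\Delta/B}$, respectively. ∎
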